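# Sharp Coverage Thresholds for Spectrally Initialized Single Individual Haplotyping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single individual haplotyping can be cast as the completion of a rank-one sign matrix from noisy entries. Barik and Vikalo solve it by alternating minimization, started at the top singular vector of the data, and give a sufficient coverage. We determine the coverage that this approach needs for short reads, with sharp constants. When each read covers two of the $m$ variant sites, the rounded singular vector jumps from chance-level accuracy to exact recovery at coverage $\kappa^\star\log m$, for an explicit $\kappa^\star$ above the information-theoretic constant. Below this threshold, no number of discrete alternating updates improves on chance. When matrix entries are sampled independently and there are $\alpha=m^a$ reads per site, $0<a<3$, the threshold is an explicit multiple of $(\alpha^2\log m)^{1/3}$. Below it the singular vector concentrates on one coordinate, yet almost all of its signs can remain correct. We compute the number of wrong signs and show that adding reads can increase it by a polynomial factor.

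## I. Introduction

The two copies of a chromosome in a diploid organism differ at isolated sites, called single nucleotide polymorphisms (SNPs). Sequencing produces short, noisy reads without revealing which copy each read came from. Single individual haplotyping asks for the sequence of variants on each copy. Estimates are judged by the number of wrong SNPs, or by the minimum error correction (MEC) score, which counts the entries that must be changed to make the reads consistent with the estimate.

Barik and Vikalo [1] arrange $n$ reads over $m$ SNPs as a partially observed rank-one matrix. They compute its top singular vector, clip the large entries, and refine the result by alternating minimization. Their guarantee requires coverage of order $\alpha^{3/2}$ times two logarithmic factors, where $\alpha=n/m$. It also requires the number of SNPs per read to grow with $m$.

The limits of the problem itself are known for reads that cover two random SNPs. This model was studied for haplotyping in [2], and it is a version of the censored block model [3]. Its exact recovery threshold is attained in polynomial time [4], [5], and even by rounding an eigenvector of a matrix with zero diagonal [6]. These results do not apply to the method of [1], which keeps the diagonal of the Gram matrix.

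In this paper we find how far the coverage requirement of that method can be lowered. A heavily covered SNP is known to attract the Euclidean mass of the singular vector [7], [8]. This does not give a lower bound for haplotyping, because the algorithm removes the large entries and uses the signs of the small ones. We analyze these signs and find two different behaviors. With paired reads at logarithmic coverage, half of them are wrong (Theorem 1). In polynomially long matrices almost all of them can be right, and the number of errors follows a sawtooth law (Theorem 2).

### A. Notation

The all-ones vector is $\mathbf 1$, and $\Pi=\mathbf 1\mathbf 1^T/m$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Logarithms are natural and limits are taken as $m\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

Implied constants may depend on the fixed parameters of a theorem, and estimates are uniform in their free indices. The symbol $\tilde O$ hides powers of $\log m$. A quantity is *negligible* if it is $o((\log m)^{-K})$ for every fixed $K$.

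## II. Matrix Completion Formulation

### A. Brief background on spectral initialization

Keshavan, Montanari and Oh [7] observed that heavily sampled rows create spurious singular vectors, and they trim such rows. Localization around high-degree vertices has been studied in detail for random graphs of logarithmic degree [9].

The closest work is that of Florescu and Perkins [8] on the bipartite block model. They show that the plain singular value decomposition has a transition at sampling probability $m^{-2/3}n^{-1/3}$, up to logarithmic factors. Below it, the leading vectors are close in Euclidean norm to vectors with small support. Deleting the diagonal [8], [10], [11] or using a non-backtracking operator [12] avoids this transition. To our knowledge, neither sharp constants for the models below nor the accuracy of the *rounded* localized vector were known.

### B. System model

Let $u^\star\in\{\pm1\}^m$ be the haplotype, and let the read memberships $v^\star_r$ be independent uniform signs. Put $M=u^\star v^{\star T}$. We use two models for the set $\Omega$ of observed entries.

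* **Paired reads.** Each pair of SNPs receives an independent $\mathrm{Poisson}(c/m)$ number of reads, and each read covers only its pair.
* **Independent entries.** Each entry of the $m\times n$ matrix is observed independently with probability $p$. Here we put $c=np$ and $d=mnp^2$.

In both models $c$ is the coverage. The second model is the one analyzed in [1]. The first describes what remains of it when $mp\to0$ and reads covering fewer than two SNPs are discarded, as in the preprocessing of [1].

### C. Noise model

An observed entry is $R_{ir}=M_{ir}\xi_{ir}$, where the signs $\xi_{ir}$ are independent and equal $-1$ with a fixed probability $p_e\in(0,\frac12)$. Put
$$\theta=1-2p_e,\qquad \rho=\theta^2 .$$

We multiply coordinate $i$ of the data and of every estimate by $u_i^\star$, so that the true haplotype becomes $\mathbf 1$. The data matrix is then $Y$, with $Y_{ir}=v_r^\star\xi_{ir}$ on $\Omega$ and zero elsewhere. Write
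$$H=YY^T=D+A,$$
where $D$ is diagonal and $A$ has zero diagonal. Thus $D_i$ is the number of reads covering SNP $i$.

A read covering two distinct SNPs $i,j$ is a *link* between them, with sign $Y_{ir}Y_{jr}$. This sign has mean $\rho$. Let $N_{ij}$ count the links between $i$ and $j$, with $N_{ii}=0$. Then $A_{ij}$ is the sum of their signs.

## III. Haplotyping via Alternating Minimization

Let $x$ be a unit top eigenvector of $H$, with eigenvalue $\mu$. The algorithms of [1] set to zero the entries of $x$ whose modulus exceeds $2/\sqrt m$, and normalize. Starting from this vector $w^{(0)}$, they repeat one of two updates.

* **Hard updates** (Algorithm 2 of [1]):
$$v_r\leftarrow\operatorname{sign}\Big(\sum_iY_{ir}w_i\Big),\qquad w_i\leftarrow\operatorname{sign}\Phi_i(w),\quad \Phi_i(w)=\sum_rY_{ir}v_r .$$
* **Soft updates** (Algorithm 3 of [1]):
$$v\leftarrow\tanh\big(Y^Tw/2m\big),\qquad w\leftarrow\tanh\big(Yv/2n\big),$$
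applied entrywise, with each vector then normalized to unit length.

As in [1], a tied read receives $v_r=+1$. The treatment of ties $\Phi_i=0$ will not matter. We call $Y_{ir}v_r$ the *vote* of read $r$ at SNP $i$. The iterates are $w^{(t)}$, and $\operatorname{err}(w)$ is the number of wrong SNPs after rounding $w$, minimized over the global sign.

**Remark 1.** We take the initial power iteration to have converged. All updates use the same reads, as in the experiments of [1]. The analysis in [1] instead assumes fresh samples at each iteration.

## IV. Analysis of Performance

We first state the two main results.

**Theorem 1.** *Consider paired reads with $c=\kappa\log m$ for a fixed $\kappa>0$, and let*
$$\kappa^\star=\frac1{(1+\rho)\log(1+\rho)-\rho}.$$
*The following hold w.h.p., simultaneously for all hard iterates $w^{(t)}$, $t\ge1$.*

*(a) If $\kappa<\kappa^\star$, then $\operatorname{err}(x)$ and $\operatorname{err}(w^{(t)})$ both equal $(\frac12-o(1))m$.*

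*(b) If $\kappa>\kappa^\star$, then $\operatorname{err}(x)=0$ and $\operatorname{err}(w^{(t)})=o(m)$.*

Part (a) also bounds the two performance measures used in [1].

**Corollary 1.** *If $\kappa<\kappa^\star$, then w.h.p. every hard iterate has MEC score*
$$\frac{1+o(1)}{4p_e(1-p_e)}$$
*times that of the true haplotype. The corresponding rank-one sign matrix $\hat M$ satisfies $\|M-\hat M\|_F^2=(2+o(1))\|M\|_F^2$.*

**Theorem 2.** *Consider independent entries. Fix $\delta\in(0,\frac12)$, assume $m\le n\le m^{1/\delta}$ and $d\ge m^\delta$, and let*
$$p^\star=\Big(\frac{2\log m}{\rho^2m^2n}\Big)^{1/3}.$$
*The following hold w.h.p.*

*(a) If $p\ge(1+\delta)p^\star$, then $\operatorname{err}(x)=0$.*

*(b) Let $p\le(1-\delta)p^\star$, and let $k\ge1$ be a fixed integer with $d^k\le m^{1-\delta}$. Then $\|x\|_\infty=1-o(1)$ and*
$$\operatorname{err}(x)\ge\Big(\frac{1-\rho^k}2+o(1)\Big)d^k .$$
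*Equality holds if also $d^{k+1}\ge m^{1+\delta}$.*

*(c) Suppose $mp\le m^{-\delta/2}$, which is automatic in (b). Then the equalities for $\operatorname{err}(x)$ in (a) and (b) also hold for all hard iterates with $t\ge1$, and for all soft iterates with $1\le t\le(\log m)^{1/\delta}$.*

Let $\alpha=m^a$ with $0<a<3$. At $p=p^\star$ we have $d=m^{a/3+o(1)}$. Thus the sharp coverage threshold for exact recovery by the rounded singular vector is
$$np^\star=\big(2\rho^{-2}\alpha^2\log m\big)^{1/3}.$$
If $3/a$ is not an integer, part (c) gives the same threshold for both algorithms. The exponent $3/2$ in the coverage bound of [1] can therefore be lowered to $2/3$, and no further. This concerns the haplotype alone, whereas the guarantee in [1] also covers the read memberships.

The next two subsections reduce the theorems to four lemmas, which are proved in the Appendix.

### A. Initialization Analysis

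**Lemma 1.** *For paired reads with $\kappa\ne\kappa^\star$, w.h.p. only $o(m)$ entries of $x$ are clipped, and the following hold.*

*(a) If $\kappa<\kappa^\star$, the empirical distribution $\nu$ of the entries of $x$ satisfies*
$$\sup_t\nu(\{t\})=o(1),\qquad \sup_t\big|\nu((t,\infty))-\nu((-\infty,-t))\big|=o(1).$$

*(b) If $\kappa>\kappa^\star$, all entries of $x$ are nonzero and have the same sign.*

Part (a) is the main step. We express a typical entry of $x$ as a signed sum over the leaves of a tree of links. Comparing trees of different depths bounds the tails of $\nu$. This bound forces the sum over a deep tree to be dominated by a few leaves, whose signs are nearly independent fair coins. The argument needs neither a spectral gap nor the location of the peak of $x$.

For independent entries we can describe $x$ explicitly. Put
$$\Delta=\mu-c,\qquad \Lambda=d^{k+1}/m,\qquad U=\{j:|D_j-c|>\sqrt c\,(\log m)^{1/3}\}.$$
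Let $h$ be a SNP of largest coverage. Let $S_\ell$ and $B_\ell$ be the sphere and the ball of radius $\ell$ around $h$ in the graph of links, with $B_{-1}=\emptyset$.

Call $h$ *clean* and set $\sigma_h=1$. A SNP $j\in S_\ell\setminus U$, $\ell\ge1$, is clean if it has exactly one link to $S_{\ell-1}$ and that link ends at a clean SNP $i$. In that case set $\sigma_j=A_{ji}\sigma_i$. All other SNPs have $\sigma_j=0$.

**Lemma 2.** *Under the assumptions of Theorem 2, w.h.p. $x$ can be rescaled as follows.*

*In case (a), $\frac14\le x_j\le O(1)$ for all $j$, and $x_j=1+o(1)$ for $j\notin U$.*

*In case (b), $x_h=1$, $\|x\|_2=1+o(1)$ and $\|x\|_1=\tilde O(1)$. Moreover:*

1. *For $\ell\le k$, we have $|S_\ell|=(1+o(1))d^\ell$ and $\sum_{j\in S_\ell}\sigma_j=(\rho^\ell+o(1))d^\ell$. All but a negligible fraction of $S_\ell$ is clean.*
2. *For $j\in S_\ell$ with $\ell\le k$, we have $|x_j|=\tilde O(\Delta^{-\ell})$. If $j$ is clean, then $x_j=(\sigma_j+o(1))\Delta^{-\ell}$.*
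3. *If $\Lambda\ge m^\delta$ and $j\notin B_k$, then $x_j\Delta^{k+1}/\Lambda$ lies between a positive constant and $\tilde O(1)$.*

Hence $(\frac{1-\rho^k}2+o(1))d^k$ entries on $S_k$ are negative, and more are positive. When item 3 applies, only $o(d^k)$ other entries can be wrong. This proves Theorem 2(a) and (b).

### B. Convergence Analysis

A short read tends to confirm the current values of the SNPs that it covers. For this reason the updates barely change the initial signs.

**Lemma 3.** *For paired reads with $\kappa\ne\kappa^\star$, w.h.p. there is a set of $o(m)$ SNPs outside which every hard iterate equals $\operatorname{sign}(x)$.*

**Lemma 4.** *For the iterates in Theorem 2(c), the following hold w.h.p. In case (a), they have the same signs as $x$. In case (b) with $\Lambda\ge m^\delta$, they have the same signs as $x$ outside a set of size $o(d^k)$.*

Lemmas 1 and 3 prove Theorem 1, and Lemma 4 proves Theorem 2(c).

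**Remark 2.** Several tools come from earlier work. The tree recursion is the cavity recursion of [13], and the second moment on the tree is standard for broadcast processes [14]. Lemma 1(b) uses the leave-one-out method of [15]. In physics, the sign of a localized state has been approximated by a sum over shortest paths [16]. Self-confirmation of hard assignments was observed for Gaussian mixtures in [17].

## V. Results and Discussions

For paired reads, exact recovery is achievable in polynomial time when $\kappa>\kappa_{\rm IT}=1/(1-\sqrt{1-\rho^2})$, and is impossible below this value [4, Theorem 1]. Since
$$(1+\rho)\log(1+\rho)-\rho<\rho^2/2<1-\sqrt{1-\rho^2},\tag{1}$$
we have $\kappa_{\rm IT}<\kappa^\star$ at every noise level. Between the two thresholds, other efficient methods recover every SNP while discrete alternating minimization gets half of them wrong.

| $p_e$ | 0.001 | 0.01 | 0.05 | 0.1 |
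|---|---|---|---|---|
| $\kappa_{\rm IT}$ | 1.10 | 1.39 | 2.42 | 4.32 |
| $\kappa^\star$ | 2.61 | 2.78 | 3.79 | 5.84 |

For an example of Theorem 2, fix $p=m^{-2}$ and take $n=m^{3+\gamma}$ reads, where $0<\gamma<1$ and $1/\gamma$ is not an integer. Then $d=m^\gamma$ and $p=o(p^\star)$. Both algorithms make
$$\Theta\big(m^{\gamma\lfloor1/\gamma\rfloor}\big)$$
errors. The exponent is a sawtooth function of $\gamma$. For instance, adding reads so that $\gamma$ rises from $0.51$ to $0.99$ raises the number of errors from order $m^{0.51}$ to order $m^{0.99}$. Throughout this example the fraction of correct SNPs tends to one, although $x$ is asymptotically orthogonal to the haplotype.

These statements are asymptotic. The proof of Theorem 1(a) needs very large $m$ when $p_e$ is small, since sign errors must accumulate along paths. Like [1], we assume uniformly random SNP positions. We make no claim about soft updates on paired reads, or about the unconstrained least-squares updates of [1].

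## VI. Conclusion

We obtained sharp coverage thresholds for spectrally initialized haplotyping in two short-read models, together with the number of errors below them. In both models the threshold is the point at which the largest fluctuation in coverage equals the signal eigenvalue. Localization alone does not determine the accuracy after rounding: it gives chance-level accuracy in one model and can leave almost every sign correct in the other.

## Appendix: Proofs of Lemmas and Theorems

### A. Preliminaries

Besides the scalar Chernoff, Hoeffding and Bernstein inequalities, we use the following results.

* **Matrix Bernstein inequality** [18]. Let $X_r$ be independent, centered, symmetric $m\times m$ matrices with $\|X_r\|_2\le K$ and $\|\sum_r\mathbb EX_r^2\|_2\le v$. Then $\Pr(\|\sum_rX_r\|_2\ge t)\le2m\exp(-t^2/(2v+2Kt/3))$.
* **Independent entries** [19, Corollary 3.12 and Remark 3.13]. Let $X$ be a symmetric $m\times m$ matrix with independent centered entries bounded by $K$, whose variances sum to at most $v$ in each row. Then $\Pr(\|X\|_2\ge C\sqrt v+t)\le m\exp(-t^2/(CK^2))$ for an absolute constant $C$.
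* **Littlewood–Offord inequality** [20]. A sum of $k$ numbers of modulus greater than $t>0$, with independent fair signs, lies in a given interval of length $t$ with probability $O(k^{-1/2})$.

For paired reads, put $\varphi(t)=t\log t-t+1$ and let $b>1$ solve $\kappa\varphi(b)=1$. Then $\kappa<\kappa^\star$ exactly when $b>1+\rho$. For signs $s,s'$, let $N^{ss'}_{ij}$ count the links with $Y_{ir}=s$ and $Y_{jr}=s'$.

**Lemma 5.** *For paired reads, the following hold w.h.p.*

1. *$\max_iD_i=(b+o(1))c$, $\sum_i(D_i-c)^2\le mc^{3/2}$ and $\max N_{ij}\le2$. For fixed $t\in(1,b)$, at most $m^{1-\kappa\varphi(t)+o(1)}$ SNPs have $D_i\ge tc$.*
2. *$\|N^{ss'}-\frac{1+\rho ss'}4c\Pi\|_2=O(\sqrt c)$. Hence $\|N-c\Pi\|_2$ and $\|A-\rho c\Pi\|_2$ are $O(\sqrt c)$.*
3. *Every set of $k\le m/c^4$ SNPs contains at most $3k/2$ links.*
4. *For some constant $C_0$, no connected set of $C_0+1$ SNPs contains $C_0$ SNPs with $D_i<c/2$.*

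*Proof.* The Poisson tail beyond $tc$ is $m^{-\kappa\varphi(t)+o(1)}$. All upper bounds in item 1 follow from Markov's inequality. For the lower bound on the maximum, take $\lfloor m/c\rfloor$ SNPs and count only their links to the remaining SNPs. These counts are independent Poisson variables with mean $(1-o(1))c$.

For item 2, truncate the entries at 2 and apply [19] to the symmetric dilation of each centered triangular half of $N^{ss'}$.

Item 3 fails with probability at most
$$\sum_{k\le m/c^4}\Big(\frac{em}k\Big)^k\Big(\frac{ekc}{3m}\Big)^{3k/2}\le\sum_{k\ge1}O(c^{-1/2})^k=o(1).$$

The expected number of sets violating item 4 is at most $O(mc^{C_0})\,m^{-C_0\kappa\varphi(1/2)+o(1)}$, because the links leaving a set are independent of those inside it. This tends to zero for large $C_0$. ∎

By item 1, $\|(D-cI)\Pi\|_2=o(c)$. Thus, in spectral norm,
$$H=D+\rho c\Pi+o(c)=(1+\rho)c\Pi+(I-\Pi)D(I-\Pi)+o(c).\tag{2}$$

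For independent entries, put $\lambda=mp$ and $\Delta_0=\sqrt{2c\log m}$. Then $c\ge\sqrt d$ and
$$\rho d/\Delta_0=(p/p^\star)^{3/2}.$$
In case (b), this gives $\lambda=d/c=O(\log m/d)\le m^{-\delta/2}$. The variables $\Xi_{ir}=Y_{ir}v^\star_r$ are independent with mean $\theta p$, and $H=\Xi\Xi^T$.

**Lemma 6.** *Under the assumptions of Theorem 2, the following hold w.h.p.*

1. *$|U|=o(m)$. For all $i$, $|D_i-c|\le(1+o(1))\Delta_0$ and $\sum_r\Xi_{ir}=(\theta+o(1))c$.*
2. *For all $i$, $(N\mathbf 1)_i=(1+o(1))d$, $(A\mathbf 1)_i=(\rho+o(1))d$, and $d^{-1}\sum_{j\in U}N_{ij}$ is negligible.*
3. *$\|A-\rho d\Pi\|_2\le dm^{-\delta/5}$.*
4. *If $\lambda\le m^{-\delta/2}$, every read covers at most $\log m$ SNPs.*
5. *In case (b), $D_h=c+(1+o(1))\Delta_0$, and $D_h$ exceeds every other $D_i$ by at least $g=\lfloor\sqrt c/\log m\rfloor$.*

*Proof.* Item 1 follows from Bernstein's and Markov's inequalities. Item 4 is a union bound.

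For item 2, condition on row $i$ of $\Xi$. The first two quantities are sums of independent terms bounded by 1, with means $(m-1)pD_i$ and $(m-1)\theta p\sum_r\Xi_{ir}$. The variables $N_{ij}1_{\{j\in U\}}$ are independent over $j$. Each has mean
$$pD_i\Pr\big(|1+\mathrm{Bin}(n-1,p)-c|>\sqrt c\,(\log m)^{1/3}\big),$$
and this probability is negligible. They may be truncated at $(1+d/m)\log^2m$ at a cost of $m^{-\omega(1)}$ in probability. Bernstein's inequality gives all three claims.

For item 3, write $A=\sum_rX_r$, where $X_r$ is the off-diagonal part of the outer product of column $r$. Its norm is at most the length of the read. The absolute row sums of $\mathbb EX_r^2$ are at most $p(\lambda+\lambda^2)$, and this bound survives truncation. Discard reads longer than $(1+\lambda)\log^2m$. W.h.p. there are none, and discarding them changes $\mathbb EA=\rho d(\Pi-I/m)$ by $m^{-\omega(1)}$. The matrix Bernstein inequality bounds the deviation by $\tilde O(\sqrt{d(1+\lambda)}+1+\lambda)$. This suffices, since $(1+\lambda)/d=1/d+1/c\le2m^{-\delta/2}$.

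For item 5, the $D_i$ are independent binomials and $p\to0$. The de Moivre–Laplace estimate [21, Chapter 1] gives $\Pr(D_i\ge c+t\Delta_0)=m^{-t^2+o(1)}$ for fixed $t>0$, which locates the maximum. For $t\le c+3\Delta_0$, the ratio $\Pr(D_i=t+1)/\Pr(D_i=t)$ is at least $1-O(\Delta_0/c)$. Also $g\Delta_0/c\to0$. With $D_i'=\max_{j\ne i}D_j$, it follows that
$$\sum_i\Pr(D_i\ge D_i'+g)\ge(1-o(1))\sum_i\Pr(D_i'\le D_i\le c+2\Delta_0)\ge1-o(1).$$
The events on the left are disjoint. ∎

### B. The initial vector for paired reads

*Proof of Lemma 1 for $\kappa<\kappa^\star$.* Here $b>1+\rho$. From (2) and $\mu\ge\max D_i$ we obtain $\mu=(b+o(1))c$, then $\|\Pi x\|_2=o(1)$, and then $x^TDx=(b+o(1))c$. So all but $o(1)$ of the squared norm of $x$ lies on the $o(m)$ SNPs with $D_i>(1+b)c/2$. Therefore only $o(m)$ entries are clipped.

Within this proof, put
$$\Delta=(b-1)c,\qquad \zeta=\max\{\rho,\ \rho c/\Delta\}<1,\qquad L=\Big\lceil\frac{50\log c}{\log(1/\zeta)}\Big\rceil .$$

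**Step 1: a crude tail bound.** Let $S(t)=\{i:|x_i|\ge t\}$. We claim that if $t>0$ and $S=S(t)$ is nonempty, then $S'=S(t/c^2)$ satisfies
$$|S'|\ge\min\{\sqrt c\,|S|,\ m/c^6\}.\tag{3}$$

If $i\in S$ and $D_i<c/2$, the equation $(\mu-D_i)x_i=(Ax)_i$ shows that $i$ has a neighbor of strictly larger modulus. Let $i$ point to one such neighbor. The pointers stay in $S$ and lead to SNPs of coverage at least $c/2$. By Lemma 5(4), each such SNP is reached from fewer than $C_0$ others. Hence $\sum_{i\in S}D_i\ge c|S|/(2C_0)$.

Suppose that (3) fails, and let $Z$ be the set of SNPs outside $S'$ that are linked to $S$. Each $i\in Z$ has at least two links to $S'$. Otherwise $|(Ax)_i|\ge t-D_it/c^2$, whereas $|(\mu-D_i)x_i|\le\mu t/c^2$.

Lemma 5(3) applies to $S'\cup Z$ and gives $2|Z|\le\frac32(|S'|+|Z|)$, so $|Z|\le3|S'|$. Every link touching $S$ lies in $S'\cup Z$. Therefore $\sum_{i\in S}D_i\le12|S'|<12\sqrt c\,|S|$, a contradiction.

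Let $Q(a)$ be the $\lceil am\rceil$-th largest modulus of an entry of $x$. Applying (3) $\lceil2\log(1/a)/\log c\rceil$ times gives $Q(a)\le c^2a^{-4}Q(c^{-6})$. The case $a=1/m$ shows that $Q(c^{-6})>0$. Rescale $x$ so that $Q(c^{-6})=1$. Then
$$Q(a)\le c^2a^{-4},\qquad\|x\|_2\le m^5.\tag{4}$$

**Step 2: a random forest.** Let $\varepsilon_0>0$ be a small constant, to be fixed in Step 3. Choose $0<\beta<\min\{1/100,\ \kappa\varepsilon_0^2/4\}$. By (2), the number of eigenvalues of $H$ above $(b-\varepsilon)c$ is at most $1+|\{i:D_i\ge(b-2\varepsilon)c\}|$. Using Lemma 5(1), fix $\varepsilon\in(0,\varepsilon_0)$ so that this is w.h.p. at most $m^{\beta/4}$.

For each $j=1,\dots,L$, choose $K=\lceil m^{\beta/2}\rceil$ independent uniform roots, independently of the data. Explore each of them to depth $j$ by revealing all reads that touch a vertex of depth less than $j$. Call these vertices *interior*, and those at depth $j$ *leaves*. W.h.p.:

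* **(F1)** The result is a forest on at most $m^\beta$ vertices, and every interior vertex has $(1\pm\varepsilon_0)c$ children.
* **(F2)** We have $|x_i|\le c^2m^{8\beta}$ on the forest.
* **(F3)** For each $j$, the empirical distribution function of $x$ on the $K$ roots is uniformly within $o(1)$ of that of $\nu$.

For (F1), note that $LK(2c)^{L+1}\le m^\beta$. Each offspring count fails with probability at most $m^{-\kappa\varepsilon_0^2/4}$, and the expected number of collisions is $O(cm^{2\beta-1})$. For (F2), at most $m^{1-2\beta+o(1)}$ SNPs lie within distance $L$ of an entry of modulus above $Q(m^{-2\beta})$. The roots avoid them w.h.p., and (4) applies. Property (F3) holds because the root values are independent samples from $\nu$.

Let $W$ be the set of all non-interior SNPs, and let $H'$ be the Gram matrix of the reads inside $W$. The exploration reveals only reads touching interior vertices. So, conditionally on (F1), the shapes of the trees, $W$ and $H'$:

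* the signs of the forest edges are independent with mean $\rho$;
* independently of these signs, the leaves are uniformly random distinct elements of $W$.

We condition on nothing else. Events involving $x$ are only intersected with the events below.

**Step 3: the value at a root.** Let $\mathcal E$ be the span of the eigenvectors of $H'$ with eigenvalue above $(b-\varepsilon)c$. Since $H'\preceq H$ after padding with zeros, $\dim\mathcal E\le m^{\beta/4}$.

For $|z-bc|\le\varepsilon c/2$, let $\Gamma(z)$ equal $(z-H')^{-1}$ on $\mathcal E^\perp$ and zero on $\mathcal E$. It is positive semidefinite with norm $O(1/c)$. Write $\bar a$ for the parent of a vertex $a$, and $s_a$ for the sign of the edge between them. If $y$ is the projection of $x_W$ onto $\mathcal E$, the eigenvalue equation on $W$ gives
$$x_W=y+\Gamma(\mu)\sum_{\text{leaves }a}(x_a+s_ax_{\bar a})\,e_a,\tag{5}$$
where $e_a$ is a standard basis vector.

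For two distinct leaves, the Frobenius norm gives $\mathbb E|\Gamma_{aa'}(z)|=O(m^{-1/2}/c)$. Likewise $\Gamma'=-\Gamma^2$ gives $\mathbb E|\Gamma'_{aa'}(z)|=O(m^{-1/2}/c^2)$. Integrating in $z$ and using Markov's inequality, w.h.p.
$$\sum_{a\ne a'}\sup_z|\Gamma_{aa'}(z)|\le m^{3\beta-1/2}.$$
With (F2), equation (5) at the leaves becomes
$$x_a=y_a+\eta_a+\Gamma_{aa}(\mu)(x_a+s_ax_{\bar a}),\qquad\sum_a|\eta_a|\le m^{-1/3}.$$

Define functions of $z$ by
$$g_a=\frac{\Gamma_{aa}}{1-\Gamma_{aa}}\ \text{ at leaves},\qquad g_a=\Big(z-D_a-\sum_{a'\text{ child of }a}g_{a'}\Big)^{-1}\ \text{ at interior vertices}.$$
For a leaf $a$, let $\tau_a$ be the product of the signs on its path to the root. Let $\omega_a(z)$ be $1+g_a$ times the product of $g$ over its ancestors, including the root. For each tree $\mathcal T$, put
$$X_{\mathcal T}(z,y)=\sum_{\text{leaves }a\text{ of }\mathcal T}\tau_a\,\omega_a(z)\,y_a .$$
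The weights $\omega_a$ do not depend on the edge signs.

By induction from the leaves, $|g_a'(z)|\le1$ everywhere, and $g_a=(1+O(\varepsilon_0))/\Delta$ at interior vertices. The last implied constant depends only on $b$. Since $L=O(\log c)$, we can fix $\varepsilon_0$ so that, in a tree of depth $j$,
$$c^{-1}\Delta^{-j}\le\omega_a\le\min\{1,\ c\Delta^{-j}\}.$$
We also take it small enough that a vertex has between $c^{\ell-1}$ and $c^{\ell+1}$ descendants $\ell$ levels below it, whenever that level exists.

Now eliminate the variables from the leaves upward at $z=\mu$. This gives $x_a=f_a+g_as_ax_{\bar a}$, with no second term at the root. Here $f_a=(1+g_a)(y_a+\eta_a)$ at a leaf, and $f_a=g_a\sum_{a'}s_{a'}f_{a'}$, summed over children, at an interior vertex. Hence the root $o$ of $\mathcal T$ satisfies
$$|x_o-X_{\mathcal T}(\mu,y)|\le m^{-1/3}.\tag{6}$$

**Step 4: removing the dependence of $(\mu,y)$ on the forest.** At a cost $O(m^{2\beta-1})$ in total variation, the leaves may be taken to be independent uniform elements of $W$. For a fixed pair $(z,y)$, the variables $X_{\mathcal T}(z,y)$ are then independent. Let $\nu_j$ be the average of their laws over the $K$ trees of depth $j$.

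Apply Hoeffding's inequality to the open and closed half-lines ending at $\lceil c\rceil$ equally spaced quantiles of $\nu_j$. It shows that the empirical distribution function of these $K$ variables is uniformly within $O(1/c)$ of that of $\nu_j$, except with probability $O(c)e^{-2K/c^2}$.

Take an $m^{-7}$-net for $z$ and an $m^{-1}$-net for the ball of radius $m^5$ in $\mathcal E$. There are $\exp(O(m^{\beta/4}\log m))$ pairs, so w.h.p. the estimate holds for all of them and all $j$.

From now on $(z,y)$ denotes the net point nearest to the pair in (6). Since $|\omega_a'|=O(L)$, this changes each $X_{\mathcal T}$ by less than $m^{-1/3}$. Let $J^+$ be the $m^{-1/4}$-neighborhood of an interval $J$. By (F3), for all $J$ and all $j\le L$,
$$\nu(J)\le\nu_j(J^+)+o(1),\qquad\nu_j(J)\le\nu(J^+)+o(1).\tag{7}$$
The remaining steps concern the laws $\nu_j$. In them $(z,y)$ is held fixed, while the leaves and signs are drawn afresh.

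Let $F(t)$ be the fraction of $i\in W$ with $|y_i|>t$. By (5) and (F2), $\|x_W-y\|_2\le m^{10\beta}$. At least $m/c^6$ entries of $x$ have modulus at least 1, so $F(1/2)>c^{-7}$.

**Step 5: a sharper tail bound.** Suppose that $F(t)>c^{2-j}$. With probability $1-o(1)$, a tree of depth $j$ then has at least $c/2$ leaves with $|y_a|>t$. Generate each edge sign as a fair coin with probability $1-\rho$, and as $+1$ otherwise. Apply the Littlewood–Offord inequality to the fair coins on the edges that end at these leaves. It gives
$$\nu_j(J)=o(1)\quad\text{for every interval $J$ of length at most }t/(c\Delta^j).\tag{8}$$

Taking $j=9$ and $t=1/2$, and using (7), we obtain
$$\nu(J)=o(1)\quad\text{for every interval $J$ of length at most }c^{-11}.\tag{9}$$
This proves the claim about atoms.

Next, $\nu([-1,1])=1-o(1)$, so (7) gives $\nu_j([-2,2])=1-o(1)$. In view of (8), this forces
$$F(4c\Delta^j)\le c^{2-j},\qquad0\le j\le L,\tag{10}$$
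the case $j=0$ being trivial.

**Step 6: symmetry.** Consider a tree of depth $L$. Call a leaf *heavy* if $|y_a|>4c\Delta^{L-40}$, and *light* otherwise. Let $M_1$ and $M_2$ be the first two moments of $|y_a|1_{\{a\text{ light}\}}$. Summing (10) over the ranges $(4c\Delta^j,4c\Delta^{j+1}]$ gives
$$M_1\le c^5\max\{1,\Delta/c\}^L,\qquad M_2\le c^6(\Delta^2/c)^{L-40}.$$

Two leaves whose last common ancestor is $\ell$ levels above them satisfy $\mathbb E\tau_a\tau_{a'}=\rho^{2\ell}$. Average first over the signs, then bound the weights, and then average over the leaves. The light part of $X_{\mathcal T}$ satisfies
$$\mathbb EX_{\rm light}^2\le c^2\Delta^{-2L}c^{L+1}\Big(M_2+M_1^2\sum_{\ell=1}^Lc^{\ell+1}\rho^{2\ell}\Big)\le c^9\Big(\frac c{\Delta^2}\Big)^{40}+2c^{14}\zeta^{2L}=O(c^{-31}).$$
Thus $|X_{\rm light}|\le c^{-13}$ with probability $1-o(1)$.

By (10), a leaf is heavy with probability at most $c^{42-L}$. The expected number of heavy leaves is therefore at most $c^{43}$. The expected number of pairs of heavy leaves with a common ancestor at depth 87 is at most
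$$c^{L+1}\,c^{L-86}\,c^{84-2L}=1/c .$$

If there is no such pair, the last $L-87$ edges above each heavy leaf lie on no other heavy path. The product of their signs can be coupled to a fair coin, with failure probability at most $\rho^{L-87}=O(c^{-50})$. So, with probability $1-o(1)$, the heavy part equals the same sum with independent fair signs. That sum has a symmetric law.

Consequently $\nu_L$ is the law of a variable that is within $c^{-13}$ of a symmetric variable with probability $1-o(1)$. By (7) and (9),
$$\nu((t,\infty))\le\nu((-\infty,-t+c^{-12}))+o(1)\le\nu((-\infty,-t))+o(1).$$
The reverse inequality follows in the same way. ∎

*Proof of Lemma 1 for $\kappa>\kappa^\star$.* Now $b<1+\rho$. Rescale so that $\|x\|_2^2=m$ and $\mathbf 1^Tx\ge0$. By (2), $\mu=(1+\rho+o(1))c$, the other eigenvalues are at most $(b+o(1))c$, and $\|x-\mathbf 1\|_2=o(\sqrt m)$. In particular, only $o(m)$ entries are clipped.

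Let $H^{(i)}\preceq H$ be the Gram matrix of the reads that do not cover $i$. Let $y$ be its top eigenvector, normalized in the same way. Its second eigenvalue is at most $(b+o(1))c$, and $\|(H^{(i)}-\mu)x\|_2=O(c\|x\|_\infty)$. Since $\|x\|_\infty=o(\sqrt m)$, it follows that
$$x=(1+o(1))y+\eta,\qquad\|\eta\|_2=O(\|x\|_\infty),\qquad\|y-\mathbf 1\|_2=o(\sqrt m).$$

Hence, for a deterministic sequence $\varepsilon_m\to0$, the set $\{j:|y_j-1|>\varepsilon_m\}$ has at most $\varepsilon_mm$ elements. This set is independent of the reads covering $i$. A Poisson tail bound and a union bound show that every $i$ has $o(c)$ links to its set. The Cauchy–Schwarz inequality gives $\sum_jN_{ij}|\eta_j|=O(\sqrt c\,\|x\|_\infty)$. Therefore
$$(\mu-D_i)x_i=(A\mathbf 1)_i+o(c)\|x\|_\infty .$$
Each $\mu-D_i$ is positive and of order $c$, so $\|x\|_\infty=O(1)$.

Finally, the Chernoff bound gives
$$\Pr\big((A\mathbf 1)_i\le\varepsilon c\big)\le\exp\big(-c\,[1-\sqrt{1-\rho^2}-O(\varepsilon)]\big).$$
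By (1), this is $o(1/m)$ for small fixed $\varepsilon$. Thus every $x_i$ is positive. ∎

### C. The initial vector for independent entries

Here $\Delta=\mu-c$. Testing $H$ on $\mathbf 1$ and on the basis vectors gives
$$\Delta\ge(\rho-o(1))d-o(\Delta_0),\qquad\mu\ge D_h .$$
Row sums give $\mu\le D_h+2d$. Put $q=\rho d/\Delta$. In case (a), $\Delta=O(d)$ and $q\le1+o(1)$. In case (b), $\Delta=O(\Delta_0)$ and $q\le1-\delta$.

Let $G_j=1/(\mu-D_j)$, excluding $j=h$ in case (b). By Lemma 6,
$$\tfrac13\le\Delta G_j\le\tilde O(1),\qquad\Delta G_j=1+o(1)\ \text{ for }j\notin U.\tag{11}$$
In case (a), the upper bound is $O(1)$.

**Lemma 7.** *Assume the conclusions of Lemma 6. Let $V$ be a set of $(1-o(1))m$ SNPs, each having $o(d)$ links that leave $V$. In case (b), assume $h\notin V$. Put $P=A_{VV}\operatorname{diag}(G_j)_{j\in V}$ and $\ell_0=\lceil5/\delta\rceil$. Then*
$$\|P^{\ell_0}-q^{\ell_0}\Pi_{VV}\|_\infty=o(1).$$
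*In case (b), $\|(I-P)^{-1}\|_\infty=O(1)$, and every entry of $(I-P)^{-1}\mathbf 1$ equals $1/(1-q)+o(1)$.*

*Proof.* By (11) and Lemma 6(2), $\|P-A_{VV}/\Delta\|_\infty=o(1)$. Write $A_{VV}/\Delta=q\Pi_{VV}+E$. The matrix $E$ is symmetric, with
$$\|E\|_\infty=O(1),\qquad\|E\mathbf 1\|_\infty=o(1),\qquad\|E\|_2=O(m^{-\delta/5}).$$
Both $E\Pi_{VV}$ and $\Pi_{VV}E$ therefore have $\infty$-norm $o(1)$. Also $\|E^{\ell_0}\|_\infty\le\sqrt m\,\|E\|_2^{\ell_0}=o(1)$. Expanding the power proves the first claim.

In case (b), we get $\|P^{\ell_0}\|_\infty\le1-\delta/2$, so the Neumann series bounds the inverse. The last claim follows from $P\mathbf 1=(q+o(1))\mathbf 1$. ∎

**Lemma 8.** *In case (b), put $\pi_\ell=d^{\ell+1}/m$. W.h.p., item 1 of Lemma 2 holds, as do the following.*

1. *For $\ell\le k$, each $j\notin B_{\ell-1}$ has $\tilde O(1+\pi_\ell)$ links to $S_\ell$.*
2. *If $\Lambda\ge m^\delta$, each $j\notin B_k$ satisfies $\sum_{i\in S_k}A_{ji}\sigma_i=(\rho^{k+1}+o(1))\Lambda$. Its number of links to unclean SNPs of $S_k$ is a negligible multiple of $\Lambda$.*

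*Proof.* We explore from an arbitrary fixed SNP in place of $h$. We stop if the revealed entries already contradict the row bounds of Lemma 6(1), the bound of $2d$ links per SNP, or Lemma 6(4). Each step below fails with probability $m^{-\omega(1)}$, so a union bound covers every starting SNP.

Suppose that item 1 of Lemma 2 holds up to level $\ell$. Condition on $B_\ell$ and on its rows of $\Xi$. The other rows vanish on the columns meeting $B_{\ell-1}$, and their remaining entries keep their original independent laws.

Let $\mathcal C$ be the set of columns meeting $S_\ell$ but not $B_{\ell-1}$. Since $d=o(c)$, each row of $S_\ell$ has $(1+o(1))c$ entries in $\mathcal C$, with sum $(\theta+o(1))c$. At most $2d|S_\ell|$ columns of $\mathcal C$ meet $S_\ell$ more than once.

For $j\notin B_\ell$, consider three variables:

* its number of links to $S_\ell$, with mean $(1+o(1))\pi_\ell$;
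* $z_j=\sum_{i\in S_\ell}A_{ji}\sigma_i$, with mean $(\rho^{\ell+1}+o(1))\pi_\ell$;
* its number of links to unclean SNPs of $S_\ell$, whose mean is a negligible multiple of $\pi_\ell$.

Each is a sum over $\mathcal C$ of independent terms bounded by $\log m$. Bernstein's inequality proves item 1 for $j\notin B_\ell$. At $\ell=k$ it also proves item 2.

Now let $\ell<k$, so that $\pi_\ell\le m^{-\delta}$. A SNP $j\notin B_\ell$ joins $S_{\ell+1}$ with probability $(1+o(1))\pi_\ell$. It has two or more links to $S_\ell$ with probability $O(\pi_\ell^2+\lambda\pi_\ell)$. Given that it has exactly one, $D_j-1$ is binomial with mean $c-o(1)$, so $j\in U$ with negligible probability. Hence the probability that $j$ is an unclean member of $S_{\ell+1}$ is a negligible multiple of $\pi_\ell$.

The rows are independent. Bernstein's inequality therefore gives the size of $S_{\ell+1}$, the bound on its unclean part, and $\sum_jz_j=(\rho^{\ell+1}+o(1))d^{\ell+1}$. We have $z_j=\sigma_j$ for clean $j\in S_{\ell+1}$, and $|z_j|=\tilde O(1)$ always. This proves item 1 of Lemma 2 at level $\ell+1$.

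It remains to bound the links within $S_{\ell+1}$. Revealing the columns of $\mathcal C$ determines this set, and each of its members has $\tilde O(1)$ links through $\mathcal C$. Condition also on the rows of all members but one. That member's remaining links within the set are a sum of independent terms bounded by $\log m$, with mean $O(\pi_{\ell+1})$. Bernstein's inequality applies once more. ∎

*Proof of Lemma 2.* Put $f=(\mu-D)x=Ax$.

In case (a), take $V=\{1,\dots,m\}$ in Lemma 7. Then $f=P^{\ell_0}f=q^{\ell_0}\Pi f+o(\|f\|_\infty)$. After rescaling, all entries of $f$ therefore equal $(1+o(1))\Delta$. The claim follows from (11).

In case (b), Lemma 8 lets us apply Lemma 7 to the complement $V$ of $B_\ell$, for each $\ell\le k$. The eigenvalue equation gives
$$f_V=(I-P)^{-1}A_{VS_\ell}\,x_{S_\ell}.\tag{12}$$
Taking $\ell=0$ shows that $x_h\ne0$, so we may set $x_h=1$. By (11), (12), Lemma 8(1) and induction on $\ell$,
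$$\max_{j\notin B_\ell}|x_j|=\tilde O\big((1+\pi_\ell)\Delta^{-\ell-1}\big),\qquad0\le\ell\le k.\tag{13}$$
Since $\pi_\ell\le1$ for $\ell<k$, this gives the upper bounds in items 2 and 3.

For $\ell=0$, the matrix $(\mu-H_{VV})^{-1}$ is symmetric with $\infty$-norm $\tilde O(1/\Delta)$. It has the same norm as an operator on $\ell_1$. Hence $\|x_V\|_1=\tilde O(1)$, and $\|x_V\|_2^2\le\|x_V\|_1\|x_V\|_\infty=o(1)$.

Let $j\in S_\ell$ be clean, with its link to $S_{\ell-1}$ ending at $i$. By Lemma 8(1) and (13),
$$(\mu-D_j)x_j=A_{ji}x_i+\tilde O\big((1+\Lambda)\Delta^{-\ell}\big).$$
We have $(1+\Lambda)/\Delta=O(m^{-\delta})$ and $j\notin U$. Induction gives $x_j=(\sigma_j+o(1))\Delta^{-\ell}$.

Finally, suppose $\Lambda\ge m^\delta$ and take $\ell=k$. By Lemma 8(2), every entry of $A_{VS_k}x_{S_k}$ is $(\rho^{k+1}+o(1))\Lambda\Delta^{-k}$. Lemma 7 and (12) yield
$$f_j=\Big(\frac{\rho^{k+1}}{1-q}+o(1)\Big)\Lambda\Delta^{-k},\qquad j\notin B_k .$$
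Together with (11), this completes item 3. ∎

### D. The alternating updates

*Proof of Lemma 3.* For any vector $w$,
$$\Phi_i(w)=\sum_{s,s'}\sum_jN^{ss'}_{ij}\,s\operatorname{sign}(sw_i+s'w_j).$$
Sort the SNPs by $w_j$. For fixed $i,s,s'$, the sign in this sum is constant on a prefix and on the complementary suffix.

Take $\lceil c^{0.1}\rceil$ equally spaced prefixes $J$, including the whole set. By Lemma 5(2), all but $O(mc^{-0.7})$ indices $i$ satisfy
$$\sum_{j\in J}N^{ss'}_{ij}=\frac{(1+\rho ss')c|J|}{4m}+O(c^{0.9})$$
for all these $J$ and all $s,s'$. Monotonicity extends the estimate to every prefix. Hence, for all but $o(m)$ of the indices with $w_i\ne0$,
$$\Phi_i(w)=\frac cm\sum_j\psi_{ij}+o(c),\qquad
\psi_{ij}=\begin{cases}\operatorname{sign}w_i,&|w_j|<|w_i|,\\ \frac12(\operatorname{sign}w_i+\rho\operatorname{sign}w_j),&|w_j|=|w_i|,\\ \rho\operatorname{sign}w_j,&|w_j|>|w_i|.\end{cases}\tag{14}$$

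Apply this to $w^{(0)}$, using Lemma 1. If $\kappa<\kappa^\star$, the last two cases contribute $o(c)$. The first contributes $c\operatorname{sign}w_i$ times the fraction of entries of smaller modulus. For each fixed $\varepsilon$, this fraction exceeds $\varepsilon$ for all but $(\varepsilon+o(1))m$ indices. If $\kappa>\kappa^\star$, then $\psi_{ij}\operatorname{sign}w_i\ge\rho$ for all unclipped $i,j$. In both cases $w^{(1)}=\operatorname{sign}(x)$ outside $o(m)$ indices.

Now apply (14) to the sign vector $w^{(1)}$. It gives $w^{(1)}_i\Phi_i(w^{(1)})\ge(1-\rho)c/3$ outside a set $Z_1$ of size $o(m)$. Let $Z_t$ consist of $Z_1$ and all SNPs whose value has changed between times 1 and $t$.

A vote changes only when a SNP of its read changes. So every member of $Z_{t+1}\setminus Z_1$ has at least $(1-\rho)c/6$ links to $Z_t$. If $|Z_t|\le2|Z_1|$, Lemma 5(2) gives $\|N\mathbf 1_{Z_t}\|_2^2=o(c^2)|Z_t|$. Then $|Z_{t+1}|\le|Z_1|+o(|Z_t|)\le2|Z_1|$. By induction this holds for all $t$. ∎

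*Proof of Lemma 4.* Scale $x$ as in Lemma 2. The argument below applies equally to $-x$. In case (a), only SNPs of $U$ are clipped. In case (b), at most $\sqrt m\,\|x\|_1=\tilde O(\sqrt m)$ entries are clipped. This is $o(d^k)$, because $d^k\ge m^{(1+\delta)/2}$.

*Hard updates.* Each SNP is covered by $(1-o(1))c$ reads of length one, and by at most $2d=o(c)$ longer reads. If $w_i\ne0$, every read of length one votes for $\operatorname{sign}w_i$. So a nonzero entry keeps its sign forever, which settles case (b).

In case (a), consider the first update at a clipped SNP $i$. Its reads of length one are tied, so their votes $Y_{ir}$ are independent fair signs. By Hoeffding's inequality, the sum of these signs has modulus at most $(1+o(1))\Delta_0$ for all $i$.

The number of reads of length at least three that cover $i$ is binomial with mean at most $\lambda d$. By Lemma 6, links through such reads, and links to $U$, number $o(d)$. Every other link votes with its own sign, so the longer reads contribute $(\rho+o(1))d$. Since $\rho d\ge(1+\delta)\Delta_0$, SNP $i$ receives the correct sign.

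*Soft updates.* Every argument of $\tanh$ has modulus at most $m^{-1/2}$, and $\tanh t=t(1+O(t^2))$. Up to a positive scalar, one round therefore multiplies $w$ by a matrix whose entries differ from those of $H$ by $O((D+N)_{ij}/m)$. Dividing by $c$, we can write the round as $w\mapsto w+E_tw$, where entrywise
$$|E_t|\le O(\Delta_0/c+1/m)\,I+2N/c .$$

In case (a), let $\omega=\mathbf 1$. In case (b), let $\omega_j=\Delta^{-\ell}$ on $S_\ell$ for $\ell\le k$, and $\omega_j=\Lambda\Delta^{-k-1}$ elsewhere. Lemmas 6(2) and 8(1) give $N\omega\le\tilde O(\Delta)\,\omega$. Also $\Delta/c$ and $\Delta_0/c$ are negligible. Thus $E_t$ has negligible operator norm for the norm $\max_j|w_j|/\omega_j$.

By Lemma 2, $|w^{(0)}_j|=\tilde O(\omega_j)$. For $t=\tilde O(1)$, it follows that $w^{(t)}_j=w^{(0)}_j+o(\omega_j)$ for every $j$.

In case (b), all unclipped entries that are clean or lie outside $B_k$ therefore keep their signs. In case (a), before division by $c$, the off-diagonal part of each round contributes $(\rho+o(1))d>0$ to every coordinate. By induction the diagonal part contributes a nonnegative amount. Hence all iterates with $t\ge1$ are positive. ∎

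### E. MEC proof

*Proof of Corollary 1.* There are $n=(1+o(1))cm/2$ reads. A paired read needs one correction exactly when its sign disagrees with $w_iw_j$. So the MEC score of a sign vector $w$ is $n/2-w^TAw/4$. By Lemma 5(2), this equals
$$\frac n2\Big(1-\rho\Big(\frac{\mathbf 1^Tw}m\Big)^2+o(1)\Big).$$
Compare $\mathbf 1^Tw=o(m)$ with $w=\mathbf 1$, and use $1-\rho=4p_e(1-p_e)$.

For the second claim, $\|M-\hat M\|_F^2=2mn-2(\mathbf 1^Tw)(v^{\star T}v)=(2+o(1))mn$. ∎
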